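# A SHORT PROOF OF FIACCO'S SENSITIVITY THEOREMS USING CONSTRAINT COORDINATES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the two principal theorems of Fiacco (1976): the differentiability of a local solution of a parametric nonlinear program and of its Lagrange multipliers, and their approximation by the minimizers of the logarithmic-barrier quadratic-loss function. The hypotheses are the original ones: twice continuously differentiable problem functions, the second order sufficient conditions, linear independence of the binding gradients, and strict complementarity. When the binding constraints are taken as coordinates, the multipliers can be eliminated, and a single system with a block triangular Jacobian determines both the solution and the penalty trajectory. The argument uses only the inverse and implicit function theorems and elementary calculus.

## 1. Introduction

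The purpose of this paper is to simplify the proof of the main results of Fiacco [4], which extend work of Fiacco and McCormick [6]. Under the hypotheses listed above, [4, Theorem 2.1] shows that a local solution and its multipliers are continuously differentiable functions of the problem parameters. Under the same hypotheses, [4, Theorem 3.1] shows that they lie on a continuously differentiable trajectory generated by local minimizers of a penalty function. We prove both in full, with the same numbering.

The proof in [4] applies the implicit function theorem to the Kuhn–Tucker equations. Besides that theorem it requires:

1. the nonsingularity of the bordered Kuhn–Tucker matrix;
2. the theorem that the second order conditions imply a strict constrained minimum;
3. two subsequence arguments, one to show that these conditions persist and one to show that the penalty Hessian is positive definite.

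Recent accounts also start from the Kuhn–Tucker matrix [8, 13]. The shortest route known to us obtains item 3 from the Finsler–Debreu lemma on quadratic forms [2], and item 2 from that lemma and an augmented Lagrangian, with squared slack variables for the inequalities (see [1]). To exclude other local minimizers nearby, one also invokes the necessity of the Kuhn–Tucker conditions.

None of these results is needed here. We use instead one change of variables, familiar from the Morse theory of constrained problems [10] and advocated by Mascarenhas [12], which turns the binding constraints into coordinates. The multipliers of those constraints then become, up to sign, partial derivatives of a single function. A triangular matrix replaces item 1, monotonicity and convexity replace item 2, and continuity and a diagonal scaling replace item 3.

Section 2 constructs the trajectory and proves the sensitivity theorem. Section 3 proves the penalty theorem. An example and two extensions follow in Section 4, and related work is discussed in Section 5.

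## 2. First-order sensitivity of a local solution in constraint coordinates

For $x\in E^n$ and a parameter $\epsilon\in E^k$, the problem is

$$
P(\epsilon)\qquad \min_x f(x,\epsilon)\quad\text{s.t.}\quad g_i(x,\epsilon)\ge 0\ \ (i=1,\dots,m),\qquad h_j(x,\epsilon)=0\ \ (j=1,\dots,p).
$$

Its Lagrangian is $L=f-\sum_i u_ig_i+\sum_j w_jh_j$. The operators $\nabla$ and $\nabla^2$ act on the decision variables only. For real $r$ and $y=(x,u,w)$, consider the system

$$
\nabla L=0,\qquad u_ig_i=r\ \ (i=1,\dots,m),\qquad h_j=rw_j\ \ (j=1,\dots,p). \tag{2.1}
$$

A *Kuhn–Tucker triple* is a solution with $r=0$ and all $g_i\ge0$, $u_i\ge0$. It satisfies the *second order sufficient conditions* if $d^T\nabla^2L\,d>0$ for every $d\ne0$ such that

$$
d^T\nabla g_i\ge0\ \text{ if } g_i=0,\qquad d^T\nabla g_i=0\ \text{ if } u_i>0,\qquad d^T\nabla h_j=0\ \text{ for all } j.
$$

Let $y^*=(x^*,u^*,w^*)$ be a Kuhn–Tucker triple of $P(0)$. Number the inequalities so that those binding at $x^*$ are $g_1,\dots,g_q$. The hypotheses of [4] are:

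- **(i)** $f$, $g_i$ and $h_j$ are of class $C^2$ in $(x,\epsilon)$ near $(x^*,0)$;
- **(ii)** $y^*$ satisfies the second order sufficient conditions;
- **(iii)** $\nabla g_1,\dots,\nabla g_q,\nabla h_1,\dots,\nabla h_p$ are linearly independent at $(x^*,0)$;
- **(iv)** $u_i^*>0$ for $i\le q$ (strict complementarity).

Any block of variables or equations below may be empty.

We use two standard theorems [3, Section 10.2], valid for $C^\ell$ maps ($\ell\ge1$) and for analytic maps.

- *Inverse function theorem.* A map with nonsingular Jacobian at a point has a local inverse of the same class.
- *Implicit function theorem.* Suppose $G(0,0)=0$ and $\partial G/\partial\xi$ is nonsingular at $(\xi,\theta)=(0,0)$. Then, for any sufficiently small open cube $V$ centered at $0$, and for all $\theta$ in a neighborhood of $0$ depending on $V$, the equation $G(\xi,\theta)=0$ has exactly one solution $\xi(\theta)\in V$. This solution is of the same class as $G$, and $\xi(0)=0$.

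**Lemma 2.1** (constraint coordinates). *Under* (i) *and* (iii) *there is a local $C^2$ diffeomorphism $(x,\epsilon)\mapsto(\xi,\epsilon)$, with $\xi=(z,s,t)\in E^{n-q-p}\times E^q\times E^p$, which sends $(x^*,0)$ to the origin and in which*

$$
g_i=s_i\ \ (i\le q),\qquad h_j=t_j\ \ (j=1,\dots,p).
$$

*For fixed $\epsilon$ and unchanged multipliers, it preserves the system* (2.1), *the second order sufficient conditions, and linear independence of gradients. It also preserves local minimizers, stationary points, and positive definiteness of the Hessian at a stationary point.*

**Proof.** Complete the gradients in (iii) to a basis of $E^n$ by the rows of a matrix $A$. Put $z=A(x-x^*)$, $s=(g_1,\dots,g_q)$ and $t=(h_1,\dots,h_p)$. The inverse function theorem gives a $C^2$ inverse $x=\psi(\xi,\epsilon)$, with $T=\partial\psi/\partial\xi$ nonsingular. For any $C^2$ function $\phi$ of $x$, the chain rule gives

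$$
\nabla(\phi\circ\psi)=T^T\nabla\phi,\qquad\text{and}\qquad \nabla^2(\phi\circ\psi)=T^T\nabla^2\phi\,T\ \text{ wherever }\nabla\phi=0 .
$$

The assertions follow, with a direction $d$ in the new variables corresponding to $Td$ in the old. The second formula applies to $L$ because $\nabla L=0$ at a Kuhn–Tucker triple. ∎

We keep the same letters for functions expressed in these coordinates, and subscripts $z,s,t$ denote partial derivatives.

The second order conditions now take a simple form. Consider a Kuhn–Tucker triple at which exactly $g_1,\dots,g_q$ are binding, with $u_1,\dots,u_q>0$. The admissible directions $d$ are those whose $s$- and $t$-components vanish. Moreover $\nabla^2L=\nabla^2f$, since the binding constraints are linear and the others have zero multipliers. At such a triple, therefore,

$$
\text{the second order sufficient conditions hold}\iff f_{zz}\text{ is positive definite.} \tag{2.2}
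$$

**Lemma 2.2** (the trajectory). *Under* (i)–(iv) *there are a neighborhood $X$ of $x^*$ and a $C^1$ function $y(\epsilon,r)=[x(\epsilon,r),u(\epsilon,r),w(\epsilon,r)]$, defined near $(0,0)$, such that $y(0,0)=y^*$ and $y(\epsilon,r)$ is the only solution of* (2.1) *with $x\in X$.*

**Proof.** Work in constraint coordinates and set

$$
F(\xi,\epsilon,r)=f-r\sum_{i>q}\ln g_i .
$$

This function is $C^2$ near the origin, where $g_i>0$ for $i>q$, and it equals $f$ when $r=0$. For $i>q$, (2.1) says that $u_i=r/g_i$. With these values,

$$
\nabla L=\big(F_z,\ F_s-(u_1,\dots,u_q),\ F_t+w\big).
$$

Hence (2.1) is equivalent to the formulas

$$
u_i=F_{s_i}\ \ (i\le q),\qquad u_i=r/g_i\ \ (i>q),\qquad w=-F_t, \tag{2.3}
$$

together with $n$ equations in $\xi$ alone:

$$
F_z=0,\qquad s_iF_{s_i}=r\ \ (i\le q),\qquad t+rF_t=0. \tag{2.4}
$$

Since $y^*$ solves (2.1) at $(\epsilon,r)=(0,0)$, the origin solves (2.4), and there $F_{s_i}=u_i^*>0$. Also $f_{zz}$ is positive definite there, by (2.2). As $s=0$ and $r=0$ at the origin, the Jacobian of (2.4) with respect to $(z,s,t)$ is

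$$
\begin{bmatrix} f_{zz}&f_{zs}&f_{zt}\\ 0&U&0\\ 0&0&I\end{bmatrix},\qquad U=\operatorname{diag}(u_1^*,\dots,u_q^*),
$$

which is nonsingular. The implicit function theorem gives a unique solution $\xi(\epsilon,r)$ in a small open cube $V$, and it is of class $C^1$. Then (2.3) gives the multipliers, also of class $C^1$. By continuity, we may take $V$ and the range of $(\epsilon,r)$ so small that throughout them

$$
f_{zz}\text{ is positive definite},\qquad F_{s_i}>0\ \ (i\le q),\qquad g_i>0\ \ (i>q). \tag{2.5}
$$

To return to the original variables, choose a neighborhood $X$ of $x^*$ whose points have coordinates in $V$ for all small $\epsilon$. The $C^1$ function $x(\epsilon,r)=\psi(\xi(\epsilon,r),\epsilon)$ lies in $X$ for $(\epsilon,r)$ near $(0,0)$. ∎

In particular, any continuous solution of (2.1) with value $y^*$ at $(0,0)$ coincides with $y(\epsilon,r)$ near $(0,0)$. Write $y(\epsilon)=[x(\epsilon),u(\epsilon),w(\epsilon)]$ for $y(\epsilon,0)$.

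**Theorem 2.1** (sensitivity of a second order local solution). *Assume* (i)–(iv). *Then:*

(a) *$x^*$ is a strict and isolated local minimizer of $P(0)$, and its multipliers $u^*,w^*$ are unique.*

(b) *The function $y(\epsilon)$ is $C^1$ and $y(0)=y^*$. For $\epsilon$ near $0$, $y(\epsilon)$ is the only Kuhn–Tucker triple of $P(\epsilon)$ with $x\in X$, and it satisfies the second order sufficient conditions. The point $x(\epsilon)$ is the only local minimizer of $P(\epsilon)$ in $X$, and every other feasible point of $X$ has a larger objective value.*

(c) *For $\epsilon$ near $0$, the inequalities binding at $x(\epsilon)$ are $g_1,\dots,g_q$. Strict complementarity holds there, and the binding constraint gradients are linearly independent.*

**Proof.** Work in $V$ with $r=0$, so that $F=f$. Because $f_{s_i}>0$, equations (2.4) reduce to

$$
f_z=0,\qquad s=0,\qquad t=0. \tag{2.6}
$$

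By (2.3) and (2.5), $u_i(\epsilon)>0=g_i$ for $i\le q$, while $u_i(\epsilon)=0<g_i$ for $i>q$. Thus $y(\epsilon)$ is a strictly complementary Kuhn–Tucker triple. Its binding gradients are distinct coordinate vectors, which proves (c). The triple is unique by Lemma 2.2, and it satisfies the second order conditions by (2.2) and (2.5).

The feasible points of $V$ are those of the form $(z,s,0)$ with $s\ge0$. By (2.5), on the cube $V$ the function $f$ is strictly increasing in each $s_i$ and strictly convex in $z$. Also $f_z=0$ at $\xi(\epsilon,0)=(z(\epsilon),0,0)$. Therefore, suppressing the argument $\epsilon$ of $f$,

$$
f(z,s,0)\ \ge\ f(z,0,0)\ \ge\ f(z(\epsilon),0,0),
$$

with equality throughout only if $s=0$ and $z=z(\epsilon)$.

Any local minimizer in $V$ has $s=0$, since a positive $s_i$ could be decreased. It also has $f_z=0$, since $z$ is unconstrained. It therefore solves (2.6) and equals $\xi(\epsilon,0)$. This proves (b), and (a) is the case $\epsilon=0$. ∎

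The theorem is now proved. The usual formula for the derivatives involves the Kuhn–Tucker matrix, whose nonsingularity can be read off in the same coordinates. Write (2.1), in the original variables, as $G(y,\epsilon,r)=0$. Let $M=\partial G/\partial y$ and $N=-\partial G/\partial\epsilon$, both evaluated along $y(\epsilon,r)$.

**Corollary 2.1** (first order formulas). *Under* (i)–(iv), *$M$ is nonsingular and $\partial y/\partial\epsilon=M^{-1}N$ for $(\epsilon,r)$ near $(0,0)$. In particular,*

$$
y(\epsilon)=y^*+M(0,0)^{-1}N(0,0)\,\epsilon+o(\|\epsilon\|).
$$

**Proof.** Since $G=0$ at $y^*$, passing to constraint coordinates replaces $M(0,0)$ by $\operatorname{diag}(T^T,I)\,M(0,0)\operatorname{diag}(T,I)$. Let $(\delta z,\delta s,\delta t,\delta u,\delta w)$ be a null vector of this matrix. The constraint rows give $\delta t=0$, $\delta s=0$, and $\delta u_i=0$ for $i>q$. The $z$-rows then give $f_{zz}\,\delta z=0$, so $\delta z=0$. The remaining rows give $\delta u=0$ and $\delta w=0$. Thus $M$ is nonsingular at $(0,0)$, and hence nearby. Now differentiate $G(y(\epsilon,r),\epsilon,r)=0$. ∎

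## 3. Approximation of the sensitivity information by a penalty function

For $r>0$, the logarithmic-barrier quadratic-loss function is

$$
W(x,\epsilon,r)=f-r\sum_{i=1}^m\ln g_i+\frac1{2r}\sum_{j=1}^p h_j^2 ,
$$

defined where all $g_i>0$. Its minimizers near $x^*$ lie on the trajectory already constructed.

**Theorem 3.1** (the penalty function trajectory). *Assume* (i)–(iv). *Near $(\epsilon,r)=(0,0)$, the system* (2.1) *has a unique $C^1$ solution $y(\epsilon,r)$ with $y(0,0)=y^*$. For $(\epsilon,r)$ near $(0,0)$ with $r>0$, all $g_i$ are positive at $x(\epsilon,r)$, this point is the only stationary point of $W$ in $X$, and $\nabla^2W$ is positive definite there. Consequently $x(\epsilon,r)$ is a strict unconstrained local minimizer of $W$, and the only local minimizer in $X$.*

**Proof.** The first assertion is Lemma 2.2. Let $r>0$ and work in $V$. On the trajectory, $s_i=r/F_{s_i}>0$ for $i\le q$, so all $g_i$ are positive by (2.5). On the part of $V$ where $s>0$,

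$$
W=F-r\sum_{i\le q}\ln s_i+\frac{\|t\|^2}{2r}.
$$

The equations $\nabla W=0$ read $F_z=0$, $F_{s_i}=r/s_i$ and $F_t+t/r=0$. These are the equations (2.4), so $\xi(\epsilon,r)$ is the only stationary point.

At that point $r/s_i^2=u_i^2/r$, and hence

$$
\nabla^2W=\nabla^2F+\frac1r\operatorname{diag}(0,\ u_1^2,\dots,u_q^2,\ I).
$$

Let $D=\operatorname{diag}(I,\sqrt r\,I,\sqrt r\,I)$, with blocks corresponding to $(z,s,t)$. Since $\nabla^2F$ is continuous at the origin, as $(\epsilon,r)\to(0,0)$ with $r>0$ we have

$$
D\,\nabla^2W\,D=D\,\nabla^2F\,D+\operatorname{diag}(0,\ u_1^2,\dots,u_q^2,\ I)\ \longrightarrow\ \operatorname{diag}\big(f_{zz}(0),\ U^2,\ I\big).
$$

The limit is positive definite. So, therefore, are $D\,\nabla^2W\,D$ and $\nabla^2W$, for all $(\epsilon,r)$ near $(0,0)$ with $r>0$. Lemma 2.1 carries these conclusions back to the original variables. ∎

**Corollary 3.1** (convergence of the estimates). *Assume* (i)–(iv), *and let $\bar\epsilon$ be near $0$. As $(\epsilon,r)\to(\bar\epsilon,0)$,*

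$$
y(\epsilon,r)\to y(\bar\epsilon),\qquad \frac{\partial y}{\partial\epsilon}(\epsilon,r)\to\frac{dy}{d\epsilon}(\bar\epsilon).
$$

*For $(\epsilon,r)$ near $(0,0)$ with $r>0$, and with all functions evaluated on the trajectory,*

$$
u_i=\frac r{g_i},\qquad w_j=\frac{h_j}r,\qquad \frac{\partial x}{\partial\epsilon}=-(\nabla^2W)^{-1}\frac{\partial(\nabla W)}{\partial\epsilon}.
$$

**Proof.** The limits hold because $y(\epsilon,r)$ is $C^1$. The multiplier formulas restate (2.1). The last formula follows by differentiating $\nabla W(x(\epsilon,r),\epsilon,r)=0$. ∎

## 4. An example and two extensions

**Example.** The second example of [4] minimizes $x_1+\epsilon_1x_2$ subject to $x_2-\epsilon_2^2x_1^2\ge0$ and $-x_1\ge0$, where $\epsilon_1>0$ and $\epsilon_2\ne0$. Only the first constraint is binding at the solution. Put $z=x_1$, $s=x_2-\epsilon_2^2x_1^2$ and $a=\epsilon_1\epsilon_2^2$; there is no need to translate the origin. Then

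$$
f=z+az^2+\epsilon_1s,\qquad F=f-r\ln(-z),
$$

so $f$ is strictly convex in $z$ and increasing in $s$. Equations (2.4) become $1+2az-r/z=0$ and $\epsilon_1s=r$. For $r\ge0$ and $z<0$, these and (2.3) give

$$
z=-\frac{1+\sqrt{1+8ar}}{4a},\qquad s=\frac r{\epsilon_1},\qquad u_1=\epsilon_1,\qquad u_2=-\frac rz .
$$

This is the penalty trajectory when $r>0$ and the solution when $r=0$.

The higher order results of [4, Corollaries 4.1 and 4.2] follow from the same construction.

**Corollary 4.1** (higher derivatives). *Assume* (i)–(iv). *If the problem functions are $C^{\ell+1}$ with $\ell\ge1$, or analytic, near $(x^*,0)$, then $y(\epsilon,r)$ is $C^\ell$, or analytic, near $(0,0)$. For $\epsilon$ near $0$, its $\epsilon$-derivatives of order at most $\ell$ (of every order, in the analytic case) converge to those of $y(\epsilon)$ as $r\to0$.*

**Proof.** The maps $\psi$ and $F$ are $C^{\ell+1}$, or analytic. Hence (2.3), (2.4) and the implicit function $\xi(\epsilon,r)$ are $C^\ell$, or analytic. The convergence is the continuity of the derivatives at $r=0$. ∎

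In the other direction, (i) can be weakened, as is known (compare [5]). For Sections 2 and 3 it suffices that the problem functions and their $x$-gradients be $C^1$ in $(x,\epsilon)$. In that case $\psi$ is $C^1$, and so is $T$, which is the inverse of $\partial\xi/\partial x$ evaluated at $(\psi,\epsilon)$. The transformed functions and their $\xi$-gradients are then $C^1$, and the proofs use no more than this.

## 5. A note on related results

The theorems are due to Fiacco [4], building on [6], and the system (2.1) is taken from there. Our statements use a neighborhood $X$ independent of the parameters. Uniformity of this kind is known; see Robinson [14], who also treats the solution map without strict complementarity.

Constraint coordinates are not new. Jongen, Jonker and Twilt [10] use them systematically to study nondegenerate Kuhn–Tucker points, and the monotonicity and convexity argument in Theorem 2.1 is an elementary counterpart of their local normal form. The barrier function has also been studied in that setting [11]. Mascarenhas [12] sets out the invariance used in Lemma 2.1 and argues that it can shorten proofs. Logarithms of nearly binding constraints serve as coordinates for algorithmic purposes in [16].

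The separation of the barrier Hessian into a bounded tangential part and a large normal part, which underlies the scaling $D$, goes back to Murray and Lootsma; see Wright [15] and the survey [7]. What is offered here is the combination of these ideas: the reduction to (2.4), and the derivation of both theorems from it. We do not know of an earlier proof organized in this way.

The method depends on (iii) and (iv). It does not reprove the general second order sufficiency theorem [4, Lemma 2.1], which needs neither hypothesis and is not used above. Nor does it cover barrier trajectories with dependent constraint gradients, for which see [9].
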